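# The Price of Mercer's Condition: Optimal Kernels for Partial Match Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The pyramid match kernel serves as a positive-definite substitute for the similarity of the best partial matching between two sets of features. Its error bounds, however, concern the matching cost, which uses different weights. We ask how closely this kernel, or any Mercer kernel, can approximate the similarity itself. For sets of at most $m$ points in $\ell_p^d$ with $1\le p\le2$, we show that the best factor is $\Theta(\min\{d,\log m\}^{1/p})$, even when the feature range is unbounded. The pyramid match attains this factor in $\ell_1$, so no Mercer kernel improves on it by more than a constant. For Euclidean features, shifted grids lose a factor of order $d$ under every weighting. We attain the optimal order $\sqrt d$ with a deterministic closed-form kernel that intersects eigenvalues in place of bin counts. For sets of unrestricted size, we determine the best factor up to a constant for every symmetric norm, and up to a power of $\log d$ for every norm.

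**Keywords:** kernel, sets of features, partial matching, histogram intersection, distortion, normed spaces

## 1. Introduction

Images, shapes and documents are often described by unordered collections of local feature vectors. Two such collections can be compared by pairing their features and rewarding the pairs that are close. This score accommodates sets of different sizes and ignores features that find no partner. It is generally not positive-definite, however, so a kernel method must work with an approximation.

The pyramid match of Grauman and Darrell (2007) is the best-known approximation. It counts the matches that form in a sequence of increasingly coarse grids. With weights that grow with the bin size, it estimates the optimal matching *cost* within a factor $O(d\log D)$, where $d$ is the dimension and $D$ is the feature range. With the reciprocal weights, it is a Mercer kernel intended to estimate the matching *similarity*, a sum of terms $1/(1+\|x-y\|_1)$. Classifiers are trained with the second version, but the error bound is proved for the first. It does not transfer, since cost is dominated by the longest pairs and similarity by the shortest.

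In this work we determine how much accuracy in the similarity must be given up to satisfy Mercer's condition. Our main result is a lower bound that applies to every Mercer kernel and every norm, regardless of running time. It is expressed through the volumes of sections of the unit ball. In $\ell_1$ it has order $\min\{d,\log m\}$ for sets of size $m$, and we show that the linear-time pyramid match meets it.

For other norms, grids can fall well short of this bound. We therefore introduce the *spectral pyramid match*, which replaces each histogram by a covariance operator. It meets the lower bound for every norm that is invariant under permutations and sign changes of the coordinates. The results are theoretical, and we have not optimized the constants.

## 2. Related Work

In this section we review work on assignment kernels, embeddings of matching costs, and random partitions. Figure 1 summarizes our results.

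Fröhlich et al. (2005) proposed the optimal assignment score as a kernel, and Vert (2008) showed that it can be indefinite. Kriege et al. (2016) proved that it is a histogram intersection when the similarity between features comes from a hierarchy. These results concern exact positive-definiteness. Multiplicative approximation of similarities was studied by Chierichetti et al. (2017) for locality-sensitive hashing. We know of no earlier tight bound for approximating partial match similarity by arbitrary kernels.

Much more is known about the cost. The hierarchical estimates of Charikar (2002) and Indyk and Thaper (2003) were refined for small sets by Andoni et al. (2008) and Chen et al. (2022). Gartland and Ostrovskii (2026) and Gartland et al. (2026) proved that embeddings of the cost into $L_1$ need distortion $\Omega(d\log D)$ when $d\ge2$. For the similarity, the factor $\log D$ disappears. Our lower bound starts from an idea of Khot and Naor (2006), who used cosets of a binary code as point sets. Applied directly, that idea loses a logarithm here. We remove the loss by combining codes at many scales.

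Optimal random partitions of $\ell_p^d$ were found by Charikar et al. (1998) for $p\le2$ and by Naor (2024) for $p>2$. Naor treats many other norms as well, and proves a lower bound on random partitions in terms of volume ratios. We show that this volumetric obstruction applies to all Mercer kernels. The optimal partitions could also be used to build kernels, but they are carved from random translates of a convex body, and locating a point directly takes time exponential in $d$. We need no partition, although our smooth windows are motivated by those of Kindler et al. (2008).

Several set kernels use the covariance or span of mapped features (Kondor and Jebara, 2003; Wolf and Shashua, 2003; Cuturi, 2009). The particular expression we use comes from quantum hypothesis testing (Nussbaum and Szkoła, 2009). To our knowledge, its relation to bipartite matching is new.

| Norm | Set size | Best distortion of a Mercer kernel | Kernel giving the upper bound |
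|---|---|---|---|
| $\ell_1$ | at most $m$ | $\Theta(\min\{d,\log m\})$ | pyramid match |
| $\ell_p$, $1\le p\le2$ | at most $m$ | $\Theta(\min\{d,\log m\}^{1/p})$ | spectral pyramid |
| $\ell_p$, $2\le p\le\infty$ | unrestricted | $\Theta(\sqrt d)$ | spectral pyramid |
| symmetric | unrestricted | $\Theta(\tau)$ | spectral pyramid |
| arbitrary | unrestricted | $\Omega(\tau)$ and $O(\tau\log^{5/2}(2d))$ | spectral pyramid |

Figure 1: Summary of results. The volume parameter $\tau$ is defined in Section 3.1. All implied constants are absolute.

## 3. Approach

### 3.1 Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. The inputs $X,Y$ are finite multisets of points. A matching $\mathcal M$ is a collection of pairs from $X\times Y$ that uses each element at most once. The *partial match similarity* is

$$\mathcal S(X,Y)=\max_{\mathcal M}\sum_{(x,y)\in\mathcal M}\frac1{1+\|x-y\|}.$$

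Grauman and Darrell evaluate this sum at the matching of least cost. We use the maximum because it is the quantity that their kernel follows. For example, let $X=\{s,2s,\dots,ms\}$ and $Y=X+(s-1)$ on the line, with $s$ large. The least-cost matching scores only $m/s$, whereas $\mathcal S$ and the pyramid match both have order $m$. Our lower bounds for $\ell_p$, $p\le 2$, hold under either definition.

A kernel has *distortion* at most $\alpha$ if some positive multiple $K$ of it satisfies

$$\mathcal S(X,Y)\le K(X,Y)\le\alpha\,\mathcal S(X,Y).\tag{1}$$

Let $\alpha_m$ be the infimum of the distortions of Mercer kernels on sets of size at most $m$, where $2\le m\le\infty$. A random kernel is judged by its expectation, which is again a Mercer kernel.

Let $U$ be a matrix with $n$ linearly independent columns, each of norm at most one. Define

$$B_U=\{a\in\mathbb R^n:\|Ua\|\le1\},\qquad \Delta(U)=\operatorname{vol}(B_U)^{-1/n}.$$

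Since $B_U$ contains the $\ell_1$ unit ball, of volume $2^n/n!$, we have $\Delta(U)\le n/2$. Let $\tau_n$ be the supremum of $\Delta(U)$ over such matrices with at most $n$ columns, and put $\tau=\tau_d$. Throughout, $c$ and $C$ denote positive absolute constants, and $\mathbf 1=(1,\dots,1)$.

### 3.2 The Spectral Pyramid Match

Take nested cubical grids of side $2^i$, $i\ge0$. Let $I_i(X,Y)$ be the histogram intersection at level $i$, that is, the sum over bins of the smaller of the two counts. The pyramid match is

$$\mathcal P(X,Y)=\sum_{i\ge0}2^{-i}I_i(X,Y).$$

Summation by parts shows that this is $2d$ times the score that gives weight $1/(d2^i)$ to each new match at level $i$. We let the levels continue indefinitely. By a random shift we mean one whose offset at every level is uniform modulo the side length.

Now let $k(x,y)=\langle\phi_x,\phi_y\rangle$ be a Mercer kernel on single features, with $k(x,x)\le1$. Represent $X$ by the operator $A_X=\sum_{x\in X}\phi_x\phi_x^{\mathsf T}$. If $A_X$ and $A_Y$ have orthonormal eigenvectors $u_a$ and $v_b$, with eigenvalues $\lambda_a$ and $\mu_b$, their *spectral intersection* is

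$$I_k(X,Y)=\sum_{a,b}\min(\lambda_a,\mu_b)\,\langle u_a,v_b\rangle^2.\tag{2}$$

When $k$ indicates membership in a common bin, the eigenvalues are the bin counts, and Eqn. 2 is histogram intersection.

A *window* is a function $k:\mathbb R^d\to[0,1]$ such that $k(x-y)$ is a Mercer kernel and $k(z)\ge1/2$ whenever $\|z\|\le1$. Writing $k_i(x,y)=k((x-y)/2^i)$, we define the *spectral pyramid match*

$$\mathcal Q(X,Y)=\sum_{i\ge0}2^{-i}I_{k_i}(X,Y).$$

For each of $\mathcal S$, $\mathcal P$ and $\mathcal Q$, the self-similarity of $X$ is proportional to $|X|$. The usual normalization by self-similarities therefore leaves their distortions unchanged.

## 4. Efficiency

If all distances between features are at most $R\ge2$, then $L=O(\log R)$ levels suffice. Discarding the rest changes the distortion bounds below by at most a factor of two. Each histogram pyramid then takes time linear in the set size.

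The spectral intersection requires only Gram matrices. Let $G_{XX}$ and $G_{YY}$ have orthonormal eigenvectors $p_a$ and $q_b$, with nonzero eigenvalues $\lambda_a$ and $\mu_b$. Then $\langle u_a,v_b\rangle=p_a^{\mathsf T}G_{XY}q_b/\sqrt{\lambda_a\mu_b}$, so

$$I_k(X,Y)=\sum_{a,b}\frac{(p_a^{\mathsf T}G_{XY}q_b)^2}{\max(\lambda_a,\mu_b)}.$$

Our windows for symmetric norms are products of $d$ elementary functions. With the usual cubic count for an eigendecomposition, $\mathcal Q$ takes $O(L(dm^2+m^3))$ operations. This is no faster than exact matching, but the result is positive-definite.

## 5. Mercer's Condition and Matchings

Although Eqn. 2 involves no correspondences, it obeys the same kinds of bounds as a count of matched pairs. Every matching bounds it from below, and every vertex cover bounds it from above.

**Proposition 1**

*The spectral intersection $I_k$ is a Mercer kernel on sets. For every matching $\mathcal M$ and all sub-multisets $X_0\subseteq X$, $Y_0\subseteq Y$,*

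$$\frac12\sum_{(x,y)\in\mathcal M}k(x,y)^2\ \le\ I_k(X,Y)\ \le\ 2|X_0|+2|Y_0|+2\sum_{x\in X\setminus X_0}\ \sum_{y\in Y\setminus Y_0}|k(x,y)|.$$

**Proof:**

Let $\Pi_t(X)$ project onto the eigenvectors of $A_X$ with eigenvalue greater than $t$. Then

$$I_k(X,Y)=\int_0^\infty\operatorname{tr}\big(\Pi_t(X)\Pi_t(Y)\big)\,dt,$$

which is an inner product. This proves Mercer's condition.

Work in the finite-dimensional span of the mapped features. For a linear operator $Z$, put

$$h(Z)=\sum_{x\in X}\|Z^{\mathsf T}\phi_x\|_2^2+\sum_{y\in Y}\|(\mathrm{Id}-Z)\phi_y\|_2^2.$$

With $z_{ab}=u_a^{\mathsf T}Zv_b$ and $c_{ab}=\langle u_a,v_b\rangle$, this equals $\sum_{a,b}[\lambda_az_{ab}^2+\mu_b(c_{ab}-z_{ab})^2]$. Minimizing each term gives the parallel sum (Anderson and Duffin, 1969)

$$h^*=\min_Zh(Z)=\sum_{a,b}\frac{\lambda_a\mu_b}{\lambda_a+\mu_b}\,c_{ab}^2,$$

where $0/0=0$. Hence $h^*\le I_k(X,Y)\le2h^*$.

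For any pair, $k(x,y)=\phi_x^{\mathsf T}Z\phi_y+\phi_x^{\mathsf T}(\mathrm{Id}-Z)\phi_y$. The mapped features have length at most one, so

$$\tfrac12k(x,y)^2\le\|Z^{\mathsf T}\phi_x\|_2^2+\|(\mathrm{Id}-Z)\phi_y\|_2^2.$$

Summing over $\mathcal M$ uses each term of $h(Z)$ at most once, which proves the lower bound.

For the upper bound, let $A=A_{X\setminus X_0}$ and $B=A_{Y\setminus Y_0}$. Let $Z$ project onto the negative eigenspace of $A-B$. Each removed feature contributes at most one to $h(Z)$. Writing $\|\cdot\|_*$ for the trace norm, the remaining features contribute

$$\operatorname{tr}(AZ)+\operatorname{tr}(B(\mathrm{Id}-Z))=\tfrac12\big(\operatorname{tr}A+\operatorname{tr}B-\|A-B\|_*\big).$$

The inequality of Powers and Størmer (1970) states that $\|A-B\|_*\ge\operatorname{tr}[(A^{1/2}-B^{1/2})^2]$ for positive semidefinite $A,B$. The contribution is therefore at most $\operatorname{tr}(A^{1/2}B^{1/2})\le\|A^{1/2}B^{1/2}\|_*$. By polar decomposition, $A^{1/2}B^{1/2}$ has the same nonzero singular values as the matrix $[k(x,y)]$ between the remaining features. The trace norm of that matrix is at most the sum of the absolute values of its entries. ∎

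## 6. Approximation Bounds for the Two Pyramids

We say that a function $k:\mathbb R^d\to[0,1]$ has *reach* $\theta\ge1$ for sets of size $m$ if

$$k(z)\le\frac{\theta^2}{m\|z\|^2}\qquad\text{whenever }\|z\|>\theta.$$

For $m=\infty$, this means that $k$ vanishes outside the ball of radius $\theta$.

**Proposition 2**

*If a window has reach $\theta$ for sets of size $m$, then $\mathcal S/8\le\mathcal Q\le24\,\theta\,\mathcal S$ on sets of size at most $m$.*

**Proof:**

For $r\ge0$, summing a geometric series gives

$$\frac1{1+r}\le\sum_{i\ge0:\ 2^i\ge r}2^{-i}\le2\min\{1,1/r\}.\tag{3}$$

Apply the lower bound of Proposition 1 to the optimal matching. A pair of length $r$ contributes at least $1/8$ at every level with $2^i\ge r$. Eqn. 3 gives $\mathcal Q\ge\mathcal S/8$.

For the upper bound, form the greedy matching by repeatedly taking a closest pair of unused features. Let $g_i$ count its pairs of length at most $\theta2^i$. Every pair in $X\times Y$ of length at most $\theta2^i$ has an endpoint among those $g_i$ pairs. Put

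$$t_i=\sum_{(x,y)\in X\times Y:\ \|x-y\|>\theta2^i}k_i(x,y).$$

Removing the $2g_i$ endpoints in Proposition 1 gives $I_{k_i}\le4g_i+2t_i$. It remains to show that

$$\sum_i2^{-i}g_i\le4\theta\,\mathcal S,\qquad\sum_i2^{-i}t_i\le4\theta\,\mathcal S.\tag{4}$$

A greedy pair of length $r$ contributes at most $2\min\{1,\theta/r\}\le4\theta/(1+r)$ to the first sum. The greedy matching has similarity at most $\mathcal S$, so the first bound follows.

The second sum is zero when $m=\infty$. Otherwise only pairs of length $r>\theta\ge1$ contribute, each by at most

$$\frac{\theta^2}{mr^2}\sum_{2^i<r/\theta}2^i\le\frac{2\theta}{mr}\le\frac{4\theta}{m(1+r)}.$$

Since $X\times Y$ is a union of at most $m$ matchings, the second bound follows. ∎

The same accounting applies to the original kernel.

**Proposition 3**

*In $\ell_1^d$, the randomly shifted pyramid match has distortion at most $48\min\{d,2+\ln m\}$. The average of $2d+1$ suitably chosen fixed pyramids has distortion at most $128d$ on all sets simultaneously.*

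**Proof:**

Two points share a level-$i$ bin with probability $k((x-y)/2^i)$, where $k(z)=\prod_j(1-|z_j|)_+$. We have

$$1-\|z\|_1\le k(z)\le e^{-\|z\|_1}.$$

This function vanishes for $\|z\|_1>d$, and $r^2e^{-r}$ decreases for $r\ge2$. Thus it has reach $\theta=\min\{d,2+\ln m\}$.

The intersection $I_i$ is the size of a largest matching within bins. An optimal pair of length $r$ shares a bin with probability at least $1/2$ when $2^i\ge2r$. Eqn. 3 therefore gives $\mathbb E\mathcal P\ge\mathcal S/4$. Conversely, any matching has at most $2g_i$ pairs of length at most $\theta2^i$. The expected number of longer pairs sharing a bin is $t_i$. Hence $\mathbb EI_i\le2g_i+t_i$, and Eqn. 4 gives $\mathbb E\mathcal P\le12\theta\,\mathcal S$.

For the second claim we use diagonal shifts, as in Chan (1998). Let $q=2d+1$. In pyramid $a\in\{0,\dots,q-1\}$, offset level $i$ by $(2^ia_i/q)\mathbf 1$, where $2^ia_i\equiv a\pmod q$. These grids are nested, and at each level $a_i$ runs through all residues as $a$ varies.

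In one coordinate, the boundaries of the $q$ grids together have spacing $2^i/q$. At most $d+qr/2^i$ grids therefore separate a pair of length $r$. At least a quarter keep it together when $2^i\ge4r$, so the average kernel is at least $\mathcal S/16$. With $\theta=d$, every grid satisfies $I_i\le2g_i$, so the average is at most $8d\,\mathcal S$. ∎

## 7. A Lower Bound for Every Mercer Kernel

We construct sets indexed by cosets of a code. A few random bit flips move each feature only slightly, so the similarity remains high. Mercer's condition, however, bounds the kernel after these flips in terms of its values on distant cosets.

With a single code, this comparison also involves the self-similarity of a set, which is large. Suppressing that term takes logarithmically many flips. We instead use a sequence of codes at decreasing scales, each of which controls the term left by the previous ones. The total movement is then a geometric series.

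**Proposition 4**

*For every norm and every $n\le\min\{d,\log_2m\}$, we have $\alpha_m\ge\tau_n/250000$. This holds even if the kernel is defined only on sets of one common size without repeated features.*

**Proof:**

Take an admissible matrix $U$ with at most $n$ columns. Replace it by a nonempty subfamily of its columns that maximizes $\Delta$, and let $n$ now denote the number of columns. Write $B=B_U$ and $\Delta=\Delta(U)$. Let $K$ be a Mercer kernel satisfying Eqn. 1. We must show that $\alpha\ge\Delta/250000$. Since $\alpha\ge1$ and $\Delta\le n/2$, we may assume $n\ge2$.

*Counting short integer vectors.* Let $P_\sigma$ project onto a set $\sigma$ of $l$ coordinates. The inequality of Rogers and Shephard (1958) states that

$$\operatorname{vol}_l(P_\sigma B)\,\operatorname{vol}_{n-l}(B\cap\ker P_\sigma)\le\binom nl\operatorname{vol}_n(B).$$

Zero-dimensional volumes equal one. The section is the body associated with the remaining columns, so by maximality its volume is at least $\Delta^{-(n-l)}$. Hence $\operatorname{vol}_l(P_\sigma B)\le\binom nl\Delta^{-l}$.

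Adding a unit coordinate segment to a convex body increases its volume by the volume of its projection along that coordinate. By induction, a convex body $H\subset\mathbb R^V$ satisfies

$$|H\cap\mathbb Z^V|\le\operatorname{vol}(H+[0,1]^V)=\sum_{\sigma\subseteq V}\operatorname{vol}_{|\sigma|}(P_\sigma H).$$

For every coordinate set $V$ and every $r>0$, it follows that

$$|P_V(rB)\cap\mathbb Z^V|\le\sum_{l=0}^n\binom nl^2\Big(\frac r\Delta\Big)^l\le\Big(1+\sqrt{r/\Delta}\Big)^{2n}\le e^{2n\sqrt{r/\Delta}}.\tag{5}$$

*The sets.* Let $J=\lfloor\log_2n\rfloor$ and $N=2^J$, so that $\Delta<N\le n$. Choose disjoint coordinate blocks $V_1,\dots,V_J$ of sizes

$$n_j=\lfloor n2^{-j}\rfloor\ge n2^{-j-1},$$

and assign block $j$ the scale $s_j=N2^{-j}$.

In $\mathbb F_2^{V_j}$, choose a maximal linear subspace $W_j$ whose nonzero words all have Hamming weight greater than $n_j/10$. By maximality, the Hamming balls of radius $n_j/10$ around its words cover the space. Each ball has at most $2^{n_j/2}$ elements, since the binary entropy of $1/10$ is less than $1/2$. Thus $|W_j|\ge2^{n_j/2}$, and $\Gamma_j=W_j^\perp$ has at most $2^{n_j/2}$ elements.

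Let $G=\prod_j\mathbb F_2^{V_j}$ and $\Gamma=\prod_j\Gamma_j$. Regard $w\in G$ as a zero-one vector, and let $U_j$ consist of the columns of $U$ in block $j$. Define

$$x(w)=\sum_js_jU_jw_j,\qquad X_a=\{x(w):w\in a+\Gamma\}.$$

Every $X_a$ has exactly $|\Gamma|\le m$ distinct points. For uniform $a\in G$, put

$$f(z)=\frac1{|\Gamma|}\,\mathbb E_aK(X_a,X_{a+z}).$$

*Randomizing one block gives distant sets.* Let $\zeta^{(j)}$ be uniform on block $j$ and zero elsewhere. Set $r_j=\Delta4^{-j}/1024$. Suppose that a point of $X_a$ and a point of $X_{a+\zeta^{(j)}}$ are within distance $s_jr_j$. The difference of their zero-one vectors on block $j$ is then an integer point of $P_{V_j}(r_jB)$. Modulo two, it lies in $\zeta^{(j)}+\Gamma_j$.

By Eqn. 5 there are at most $e^{n_j/8}$ such integer points. The event therefore has probability at most

$$e^{n_j/8}\,2^{-n_j/2}\le e^{-n_j/5}\le\frac{25}{n_j^2}\le\frac{50\cdot4^j}{N\Delta},$$

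where the last step uses $n^2\ge2N\Delta$. The similarity per feature is always at most one, and outside this event it is at most $1/(s_jr_j)$. Consequently,

$$F_j:=\mathbb Ef(\zeta^{(j)})\le\alpha\,\frac{1024\cdot8^j+50\cdot4^j}{N\Delta}\le\frac{1100\,\alpha\,8^j}{N\Delta}.\tag{6}$$

*A few flips in every block give close sets.* Generate $\eta\in G$ by flipping each coordinate of block $j$ a Poisson number of times, independently, with mean $14/n_j$. Match $x(w)$ to $x(w+\eta)$. The expected length of each pair is at most $14\sum_js_j=14(N-1)$. Jensen's inequality gives

$$\mathbb Ef(\eta)\ge\frac1{14N}.\tag{7}$$

*Applying Mercer's condition.* Let $\Phi$ be a feature map for $K$. The Fourier coefficients of $f$ are

$$\hat f(\xi)=\frac1{|\Gamma|}\,\big\|\mathbb E_a(-1)^{\xi\cdot a}\Phi(X_a)\big\|_2^2\ge0.$$

They vanish outside $\prod_jW_j$, because $f$ is constant on cosets of $\Gamma$. Moreover,

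$$F_j=\sum_{\xi:\ \xi_j=0}\hat f(\xi),\qquad\sum_\xi\hat f(\xi)=f(0)\le\alpha,$$

and, with $|\xi_j|$ denoting Hamming weight,

$$\mathbb Ef(\eta)=\sum_\xi\hat f(\xi)\prod_je^{-28|\xi_j|/n_j}.$$

Each nonzero block $\xi_j\in W_j$ contributes a factor of at most $e^{-2.8}<1/16$. Group the frequencies by their first zero block, with a final group for those having none. Since all coefficients are nonnegative, Eqn. 6 gives

$$\mathbb Ef(\eta)\le\sum_{j=1}^J16^{1-j}F_j+16^{-J}\alpha\le\frac{17600\,\alpha}{N\Delta}+\frac\alpha{N^4}\le\frac{17601\,\alpha}{N\Delta}.$$

Together with Eqn. 7, this yields $\alpha\ge\Delta/250000$. ∎

## 8. The Optimal Distortion

We now choose windows that meet the lower bound. The basic ingredient is the cubic spline

$$b(t)=\begin{cases}1-6t^2+6|t|^3,&|t|\le1/2,\\ 2(1-|t|)_+^3,&|t|>1/2.\end{cases}$$

It is a multiple of the convolution of a triangle function with itself, so it is positive-definite. It takes values in $[0,1]$, vanishes outside $[-1,1]$, and satisfies $b(t)\ge1-6t^2$.

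### 8.1 Sets of Bounded Size

**Proposition 5**

*In $\ell_p^d$ with $1\le p\le2$, we have $\alpha_m=\Theta(\min\{d,\log m\}^{1/p})$.*

**Proof:**

Take $n=\min\{d,\lfloor\log_2m\rfloor\}$ coordinate vectors as the columns of $U$. The body $B_U$ lies in the $\ell_1$ ball of radius $n^{1-1/p}$. Using $n!\ge(n/e)^n$, we obtain $\Delta(U)\ge n^{1/p}/(2e)$. Proposition 4 gives the lower bound.

For the upper bound, let

$$k(z)=\prod_{j=1}^db(z_j/4)\,e^{-|z_j|^p/8}.$$

This is positive-definite, since $e^{-|t|^p}$ is positive-definite for $0<p\le2$ (Schoenberg, 1938). If $\|z\|_p\le1$, then $k(z)\ge1-6/16-1/8=1/2$, so $k$ is a window. Its support gives reach $4d^{1/p}$. It also has reach $(16+8\ln m)^{1/p}$, because $r^2e^{-r^p/8}$ decreases once $r^p\ge16$. Proposition 2 completes the proof. ∎

Propositions 3 and 5 show that the pyramid match is optimal in $\ell_1$ up to a constant. The hard sets here have integer coordinates between $0$ and $d$. Their distances depend only on $w+w'$, so a suitable translation of cosets matches every point to a nearest neighbor. Least-cost matchings therefore have maximum similarity on these sets, which justifies the remark about the two definitions in Section 3.1.

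### 8.2 Symmetric Norms

We use the following consequence of the Cauchy–Binet formula. If a finitely supported random vector in $\mathbb R^n$ has second-moment matrix $\Sigma$, then $n$ independent copies have expected squared determinant $n!\det\Sigma$. Some vectors in its support therefore satisfy

$$|\det(v_1,\dots,v_n)|^{1/n}\ge\sqrt{n/e}\,(\det\Sigma)^{1/(2n)}.\tag{8}$$

**Proposition 6**

*Suppose the norm is invariant under permutations and sign changes of the coordinates, and let $\varrho=\max_{\|v\|\le1}\|v\|_2$. For $2^d\le m\le\infty$,*

$$\alpha_m=\Theta(\tau)=\Theta(\varrho\,\|\mathbf 1\|).$$

**Proof:**

The function $\prod_jb(z_j/(4\varrho))$ is a window. On its support, $\|z\|\le4\varrho\|\mathbf 1\|$. Propositions 2 and 4 give $c\tau\le\alpha_m\le C\varrho\|\mathbf 1\|$.

Let $v$ attain $\varrho$. A random signed permutation of $v$ has second-moment matrix $(\varrho^2/d)\,\mathrm{Id}$. Eqn. 8 supplies an admissible $d\times d$ matrix $U$ with $|\det U|^{1/d}\ge\varrho/\sqrt e$.

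Averaging the cyclic shifts of $(|x_1|,\dots,|x_d|)$ shows that $\|x\|\ge\|x\|_1\|\mathbf 1\|/d$. The unit ball $B$ of the norm thus has $\operatorname{vol}(B)^{1/d}\le2e/\|\mathbf 1\|$. Since $B_U=U^{-1}B$, we conclude that $\tau\ge\varrho\|\mathbf 1\|/(2e^{3/2})$. ∎

For $\ell_p$, the formula gives $d^{\max\{1/p,1/2\}}$. For the sum of the $r$ largest absolute coordinates, it gives $\max\{r,\sqrt d\}$.

### 8.3 Arbitrary Norms

Let $g$ denote a standard Gaussian vector. We need the following standard consequence of the $MM^*$ estimate and Urysohn's inequality (Pisier, 1989, Chapters 1–3). For every norm on $\mathbb R^n$ with unit ball $B$, there is a matrix $W$ such that

$$\mathbb E\|Wg\|\le1,\qquad|\det W|^{1/n}\ge\frac{c\operatorname{vol}(B)^{1/n}}{\log(2n)}.\tag{9}$$

Our comparison of a Gaussian parameter with volumes follows the pattern used for vector balancing by Dadush et al. (2018).

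**Proposition 7**

*For every norm and $2^d\le m\le\infty$, we have $c\tau\le\alpha_m\le C\tau\log^{5/2}(2d)$.*

**Proof:**

The lower bound is Proposition 4. For the upper bound, choose an invertible $A$ minimizing

$$\mathbb E\|Ag\|\cdot\max_{\|v\|\le1}\|A^{-1}v\|_2.$$

A minimizer exists: after scaling the second factor to one, both $A$ and $A^{-1}$ are bounded along a minimizing sequence. Change coordinates so that $A=\mathrm{Id}$ and $\max_{\|v\|\le1}\|v\|_2=1$. Put $\ell=\mathbb E\|g\|$.

Let $\gamma$ be the standard Gaussian density. Let $\psi$ equal $\sqrt\gamma$ on the ball $\|w\|\le100\ell$, and zero elsewhere. Markov's inequality gives $\|\psi-\sqrt\gamma\|_{L_2}\le1/10$. Hence

$$k(z)=\int\psi(w)\psi(w+z)\,dw\ge e^{-\|z\|_2^2/8}-\tfrac15.$$

Thus $k$ is a window with reach $200\ell$. By Proposition 2, it suffices to bound $\ell$.

Call $v$ a contact point if $\|v\|=\|v\|_2=1$. For every matrix $T$ with $\mathbb E\|Tg\|\le1$, some contact point satisfies $v^{\mathsf T}Tv\le1/\ell$. Otherwise, by compactness, the matrix $\mathrm{Id}+\varepsilon T$ would have objective at most $(\ell+\varepsilon)(1-\varepsilon/\ell)<\ell$ for small $\varepsilon>0$.

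The minimax theorem now gives a convex combination $\Sigma$ of matrices $vv^{\mathsf T}$, over contact points, such that

$$\operatorname{tr}(\Sigma T)\le1/\ell\qquad\text{whenever }\mathbb E\|Tg\|\le1.\tag{10}$$

Its eigenvalues $\sigma_1\ge\dots\ge\sigma_d$ sum to one. Some $n$ therefore satisfies $n\sigma_n\ge1/(1+\ln d)$. Let the rows of $P$ be the first $n$ orthonormal eigenvectors. By Eqn. 8, there is a matrix $U$ of $n$ contact points with $|\det(PU)|^{1/n}\ge\sqrt{n\sigma_n/e}$.

Since $\operatorname{vol}(B_U)^{1/n}\ge1/\tau$, Eqn. 9 supplies $W$ with $\mathbb E\|UWg\|\le1$ and $|\det W|^{1/n}\ge c/(\tau\log(2d))$. Choose an orthogonal $O$ that makes $P\Sigma UWO$ symmetric and positive semidefinite. The matrix $T=UWOP$ is allowed in Eqn. 10, because $OPg$ is standard Gaussian. The arithmetic-geometric mean inequality gives

$$\frac1\ell\ge\operatorname{tr}(P\Sigma UWO)\ge n\,|\det(P\Sigma UW)|^{1/n}\ge n\sigma_n\sqrt{\frac{n\sigma_n}e}\cdot\frac c{\tau\log(2d)}.$$

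It follows that $\ell\le C\tau\log^{5/2}(2d)$. ∎

## 9. Limits of Histogram Intersection

One might hope to reach the Euclidean optimum by changing the weights or side lengths of the original grids. This is impossible.

**Proposition 8**

*For every symmetric norm, a nonnegative combination of expected histogram intersections on uniformly shifted axis-parallel cubical grids has distortion at least $d/2$ on sets of unrestricted size.*

**Proof:**

Suppose the grids have sides $s_i$ and weights $w_i$, scaled to satisfy Eqn. 1. Put $W(s)=\sum_{s_i\ge s}w_i$. A bin of side at least $s$ that contains the origin also contains a point of $\{-s/2,s/2\}^d$. Comparing this set with $\{0\}$ gives $W(s)\le2\alpha/(s\|\mathbf 1\|)$.

Now compare $\{0\}$ with $\{r\mathbf 1\}$. They share a bin of side $s_i$ with probability at most $e^{-dr/s_i}$, so

$$\frac1{1+r\|\mathbf 1\|}\le\sum_iw_ie^{-dr/s_i}=\int_0^\infty e^{-t}\,W(dr/t)\,dt\le\frac{2\alpha}{dr\|\mathbf 1\|}.$$

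Letting $r\to\infty$ proves the claim. ∎

For other similarities between features, the spectral intersection can be exponentially more accurate than histograms with bins of any shape. The example uses the orthogonality structure that Buhrman et al. (1998) used to separate quantum from classical communication.

**Proposition 9**

*Let $d$ be divisible by four and let the features lie in $\{-1,1\}^d$. Put $k(x,y)=\langle x,y\rangle/d$, and define $\mathcal S$ with pair similarity $k(x,y)^2$. Then $I_k$ has distortion at most $2d^2$. Every nonnegative combination of histogram intersections, with arbitrary bins, has distortion at least $e^{cd}/d$.*

**Proof:**

Proposition 1 gives $I_k\ge\mathcal S/2$. Take a maximal matching of nonorthogonal pairs, with $r$ pairs. Removing its endpoints gives $I_k\le4r$. Each of its pairs has similarity at least $4/d^2$, so $I_k\le d^2\mathcal S$.

In a histogram kernel $K$ satisfying Eqn. 1, no bin of positive weight contains an orthogonal pair. Frankl and Rödl (1987) proved that, for $d$ divisible by four, such a subset occupies at most a fraction $e^{-cd}$ of the cube. For fixed $x$ and uniform $y$,

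$$\frac1d=\mathbb E\,k(x,y)^2\le\mathbb E\,K(\{x\},\{y\})\le e^{-cd}K(\{x\},\{x\})\le\alpha e^{-cd}.\qquad∎$$

## 10. Conclusions

We have measured the loss that Mercer's condition imposes on partial match similarity. In $\ell_1$, the linear-time pyramid match is within a constant factor of the most accurate positive-definite kernel, and its error does not grow with the feature range. For Euclidean features it is not optimal. Replacing bin counts by eigenvalues gives a kernel that is optimal up to a constant for every symmetric norm.

We do not know whether the logarithmic gap in Proposition 7 can be removed. It also remains open whether the optimal Euclidean distortion can be attained in time linear in the set size and polynomial in the dimension.
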